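# Dueling Bandits with Smoothly Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax utility-based weak regret of dueling bandits whose $N$ arms are ordered by a known nonlinear utility function of their features and an unknown preference vector. We assume only that the better arm wins each duel with probability at least $p>1/2$. If the utility has smoothness $\alpha\ge2$ in either argument, and that argument has dimension $d\ge2$, the regret over an infinite horizon is
$$\tilde\Theta\left(\frac{N^{(d-2)/(d+\alpha-2)}}{(2p-1)^2}\right).$$
We also find the rate for all other $\alpha$ and $d$, and for finite horizons. It is attained by an algorithm we call *Survey Then Challenge* (STC). In contrast, algorithms that always retain the last winner have worst-case regret $\Omega(N^{1-2/d})$, however smooth the utility is. These include Comparing The Best with any initial scores and a fixed tie-breaking order.

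## 1 Introduction

A dueling bandit algorithm repeatedly offers two arms and receives a noisy report of which is preferred. The problem originates in information retrieval, where comparisons are easier to collect than ratings (Yue and Joachims, 2009). Under *weak regret* (Yue et al., 2012), a duel is charged only for the better of its two arms. This suits a recommender system whose user takes the item she likes more.

Weak regret can remain bounded over an infinite horizon, so the main issue is its growth with the number of arms $N$. Winner Stays (Chen and Frazier, 2017) has regret $O(N\log N)$ for totally ordered arms. Saad et al. (2024) give gap-dependent upper and lower bounds when a Condorcet winner exists. These methods ignore arm features, and without features it takes order $N$ duels to find a single good arm.

Chen and Frazier (2016) introduced features by ordering the arms according to $u(\theta,A_i)$, where $u$ is known, $A_i$ is observed and $\theta$ is unknown. Their algorithm, Comparing The Best (CTB), has regret $O(N^2M'/(2p-1)^2)$, where $M'$ counts the orderings it considers. They suggest that a preference vector of lower dimension, or a less flexible $u$, should reduce regret. Their bound, however, is at least quadratic in $N$ for every $u$.

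Nonlinear utilities have mostly been studied under other assumptions. Kumagai (2017) and Saha et al. (2021) require convexity. Sharma et al. (2026) treat Lipschitz utilities, but charge for both arms and assume that winning probabilities reflect utility differences through a link function. Munos (2011) optimizes nonconvex functions using only the order of exact evaluations, and measures the quality of the final point. Liu et al. (2021) exploit higher-order smoothness by fitting local polynomials to numerical rewards. Such fits are unavailable here, because a duel need not reveal anything about the size of a utility difference.

We ask how the dimension and smoothness of $u$ determine the best achievable weak regret. We show that it grows as $N^\kappa$, up to logarithms, where
$$
\kappa=\begin{cases}
0,& d\le\min\{\alpha,2\},\\[2pt]
1-\alpha/d,& \alpha\le2\text{ and }d>\alpha,\\[2pt]
\dfrac{d-2}{d+\alpha-2},& \alpha>2\text{ and }d>2.
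\end{cases}\tag{1}
$$
Here $d$ may be the dimension of either the preference vector or the features. The arms can be placed arbitrarily, and no convexity is needed. To our knowledge these are the first minimax weak regret rates for smooth nonlinear utilities in this model.

The third case is the main one. Challenging an incumbent with ever finer sets of arms gives the exponent $1-2/d$. Exploring first and then committing suggests $d/(d+\alpha)$. The true exponent is smaller than both. For $d=\alpha=4$, both of these equal $1/2$, while $\kappa=1/3$.

Section 2 states the model and Section 3 defines STC. Section 4 bounds its regret, and Section 5 gives the matching lower bound. Section 6 shows that retaining the winner is suboptimal.

## 2 Problem Formulation

Arms $1,\dots,N$ have known, distinct feature vectors $A_1,\dots,A_N$. The user has an unknown preference vector $\theta^*\in\Theta$, under which the utilities $u(\theta^*,A_i)$ are distinct. At time $t$ we pull arms $X_{t,0}$ and $X_{t,1}$. Independently of the past, the arm with higher utility wins with a probability that may depend on the pair and is at least $p\in(1/2,1]$. Write $\gamma=2p-1$.

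For $\theta\in\Theta$, let $b(\theta)$ be the best arm, with ties broken by index. The *gap* of arm $i$ is $g(\theta,i)=u(\theta,A_{b(\theta)})-u(\theta,A_i)$. The regret up to time $T\in\mathbb N\cup\{\infty\}$ is
$$R(T)=\sum_{t=1}^T\min\{g(\theta^*,X_{t,0}),\,g(\theta^*,X_{t,1})\}.$$
The algorithm knows $u$, $\Theta$, the features, $p$ and $T$. Our bounds depend on $N$ and $T$ through
$$n=\min\{N,\lfloor\gamma^2T\rfloor\},$$
which we assume is at least $2$.

Fix $\alpha>0$, and put $\ell=\lceil\alpha\rceil-1$ and $s=\min\{\alpha,2\}$. Let $\mathcal H^\alpha$ be the class of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $1$. We assume **one** of the following.

* **(P) Smoothness in preferences.** $\Theta=[0,1]^d$ and $u(\cdot,A_i)\in\mathcal H^\alpha$ for every $i$. The features are unrestricted.
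* **(F) Smoothness in features.** Every $A_i$ lies in $[0,1]^d$, and $u(\theta,\cdot)\in\mathcal H^\alpha$ for every $\theta$. The set $\Theta$ is unrestricted.

Taking $\Theta=\mathcal H^\alpha$ and $u(\theta,A)=\theta(A)$ shows that (F) covers an entirely unknown smooth utility. Throughout, $C$ and $c$ denote positive constants depending only on $d$ and $\alpha$.

To treat both cases together, we attach to each $\theta$ a point $x_\theta\in[0,1]^d$ and a function $f_\theta\in\mathcal H^\alpha$. Under (P), let $x_\theta=\theta$ and $f_\theta=u(\cdot,A_{b(\theta)})$. Under (F), let $x_\theta=A_{b(\theta)}$ and $f_\theta=u(\theta,\cdot)$. In both cases, substitution gives
$$
g(\theta,b(\theta'))+g(\theta',b(\theta))=\big[f_\theta(x_\theta)-f_\theta(x_{\theta'})\big]+\big[f_{\theta'}(x_{\theta'})-f_{\theta'}(x_\theta)\big].\tag{2}
$$

## 3 The *Survey Then Challenge* (STC) Algorithm

STC begins with a survey, whose duels are chosen for their information even if both arms are poor. It then maintains an incumbent and tests it against increasingly fine lists of challengers. The purpose of the survey is to shorten these lists.

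**Definition 3.1.** A set $L$ of arms is an *$\eta$-shortlist* for $U\subseteq\Theta$ if $\min_{i\in L}g(\theta,i)\le\eta$ for every $\theta\in U$. The set $U$ is *$\eta$-flat* if $g(\theta,b(\theta'))\le\eta$ for all $\theta,\theta'\in U$.

The survey is used only when $\alpha>2$ and $d>2$. In that case set $r=1/\lceil n^{\kappa/d}\rceil$, and otherwise set $r=1$.

Divide $[0,1]^d$ into $r^{-d}$ cubes of side $r$. For a cube $Q$, let $\Theta_Q=\{\theta:x_\theta\in Q\}$ and $S_Q=b(\Theta_Q)$. Taylor expansion in the smooth argument at a corner of $Q$ gives
$$\Big|u(\theta,A_i)-\sum_{k=1}^D a_k(\theta)\varphi_k(i)\Big|\le Cr^\alpha\qquad(\theta\in\Theta_Q,\ i\in S_Q),$$
where $D=\binom{d+\ell}{d}$ and $|a_k|,|\varphi_k|\le1$. Let $V$ be the span of the $\varphi_k$ as functions on $S_Q$. Rounding each $a_k(\theta)$ to a multiple of $r^\alpha$ gives $v_\theta\in V$ with
$$|u(\theta,A_i)-v_\theta(i)|\le\epsilon:=C_0r^\alpha\qquad(\theta\in\Theta_Q,\ i\in S_Q),\tag{3}$$
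for a constant $C_0\ge1$.

**Definition 3.2.** A *patch* of $Q$ is a nonempty set of the form $\{\theta\in\Theta_Q:v_\theta=v,\ b(\theta)=b\}$. We denote it by $(v,b)$. For $i,j\in S_Q$, it *clearly prefers* $i$ to $j$ if $v(i)>v(j)+2\epsilon$.

Patches take the place of the cells of CTB. A cube has at most $(Cr^{-\alpha})^D|S_Q|$ of them. With a sufficiently large constant $C_1$, put
$$m=\lceil C_1\log n\rceil,\qquad \beta=\frac1{16m^2},\qquad \eta=(16m+2)\epsilon.$$

**Definition 3.3.** A pair $i,j\in S_Q$ is *contested* in a family $H$ of patches if at least $\beta|H|$ members clearly prefer $i$ to $j$, and at least $\beta|H|$ clearly prefer $j$ to $i$. A family is *flat* if its union is $\eta$-flat.

A *match* at level $\rho$ repeats a duel $M$ times and declares the majority winner, where $M$ is the least odd integer with $M\ge2\gamma^{-2}\log(1/\rho)$. By Hoeffding's inequality, the worse arm wins with probability at most $\rho$. The level is $n^{-4}$ unless stated otherwise. An arm *challenges* the incumbent by playing a match against it, and the winner becomes the incumbent. Self-challenges are skipped.

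**Algorithm 1: Survey Then Challenge**

* **Step 0 (thin).** If $n<N$, retain only the shortlist of Lemma 1(b) with $h=n^{-1/s}$. Define best arms, gaps and patches relative to the retained arms. The values $n$ and $N$ are unchanged.
* **Step 1 (survey, only if $\alpha>2$ and $d>2$).** For each cube, let $H$ contain all its patches, and repeat the following until $H$ is empty.
  * If a pair is contested in $H$, play a match on it. Delete the patches that clearly prefer the loser to the winner.
  * Otherwise, remove a largest flat subfamily from $H$ and record its union.
* **Step 2 (challenge).** Let $J\ge0$ be the least integer with $2^J\ge rn^{1/d}$. Choose any incumbent. For $j=0,\dots,J$, let every arm in a list $L_j$ challenge. If Step 1 was run, $L_j$ is the union of the shortlists that Lemma 2 gives for the recorded sets, with $h=2^{-j}$. Otherwise it is the shortlist of Lemma 1(b) with $h=2^{-j}$.
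* **Step 3 (finish).** If $n<N$, freeze the incumbent and include it in all remaining duels. If $n=N$, make passes $k=1,2,\dots$, in each of which every arm challenges at level $n^{-4k}$.

The algorithm stops at time $T$.

**Choice of $r$.** Ignoring logarithms and the factor $\gamma^{-2}$, we will see that the survey costs $r^{-d}$. After it, $n$ challengers suffice to reach a gap of $r^{\alpha-2}n^{-2/d}$. Our choice of $r$ balances the two costs:
$$r^{-d}\asymp n\cdot r^{\alpha-2}n^{-2/d}\asymp n^\kappa.\tag{4}$$

## 4 Theoretical Results

The analysis has two parts. We first show that flat sets have small shortlists. We then show that the survey makes progress at every step, because a family with no contested pair has a large flat subfamily.

Our first lemma adapts the polytope approximation argument of Dudley (1974) and Bronshteyn and Ivanov (1975). It is proved in the appendix.

**Lemma 1.** *Let $h\in(0,1]$ and $K>0$.*

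*(a) Suppose each $\theta\in U$ is assigned $z_\theta\in[0,1]^d$ and $w_\theta\in\mathbb R^d$ with $|w_\theta|\le K$, such that*
$$g(\theta,b(\theta'))\le\langle w_\theta-w_{\theta'},z_\theta-z_{\theta'}\rangle+K|z_\theta-z_{\theta'}|^s\qquad(\theta,\theta'\in U).$$
*Then $U$ has a $2Kh^s$-shortlist of size at most $Ch^{-d}$.*

*(b) $\Theta$ has a $Ch^s$-shortlist of size at most $Ch^{-d}$.*

On a flat set we want to gain a factor $\eta$ in accuracy. Flatness makes certain differences of utilities small, but only on a possibly thin set, and their derivatives can remain large. We overcome this by changing coordinates with the following theorem (Yomdin, 1987; Gromov, 1987; see Binyamini and Novikov, 2019, §1.1.1).

**Yomdin–Gromov lemma.** *Let $\Gamma\subseteq[-1,1]^k$ have dimension at most $d$ and be defined by polynomial equations and inequalities whose degrees sum to at most $B$. There is $C'=C'(k,d,B)$ such that $\Gamma$ is covered by the images of at most $C'$ twice continuously differentiable maps $(0,1)^d\to\Gamma$ whose first and second derivatives are bounded by $C'$.*

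The constant does not depend on the coefficients of the polynomials.

**Lemma 2.** *Let $\alpha>2$, and let $U\subseteq\Theta_Q$ be $\eta$-flat. For every $h\in(0,1]$, $U$ has a $C\eta h^2$-shortlist of size at most $Ch^{-d}$.*

*Proof.* Fix $\theta_0\in U$ and define
$$\tilde f_\theta=(f_\theta-f_{\theta_0})-(f_\theta-f_{\theta_0})(x_{\theta_0}).$$
Identity (2) remains true with $\tilde f$ in place of $f$. Under (P),
$$\tilde f_\theta(x_{\theta'})=g(\theta',b(\theta_0))-g(\theta',b(\theta))+g(\theta_0,b(\theta)).$$
Under (F) the same holds with $\theta$ and $\theta'$ exchanged on the right. Hence $|\tilde f_\theta(x_{\theta'})|\le2\eta$ for all $\theta,\theta'\in U$.

Rescale coordinates so that $Q=[0,1]^d$. Write $\tilde f_\theta=P_\theta+E_\theta$, where $P_\theta$ is the Taylor polynomial of degree $\ell$ at a corner. Since $\ell\ge2$, the remainder $E_\theta$ and its first and second derivatives are bounded by $Cr^\alpha\le C\eta$ in these coordinates. In particular, $|P_\theta(x_{\theta'})|\le C_2\eta$ for a constant $C_2$ and all $\theta,\theta'\in U$.

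The polynomials $P_\theta$, $\theta\in U$, form a bounded set whose span has dimension $q\le D$. Choose among them a basis $P_1,\dots,P_q$ whose absolute determinant is at least half the supremum over all such choices. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, each $P_\theta$ equals $\sum_j\lambda_jP_j$ with $|\lambda_j|\le2$.

Consider
$$\Gamma=\{(x,y)\in[0,1]^d\times[-1,1]^q:\ P_j(x)=C_2\eta\,y_j\text{ for all }j\}.$$
This set is a graph over a subset of $[0,1]^d$, and it contains a point above every $x_\theta$ with $\theta\in U$. The Yomdin–Gromov lemma covers it by at most $C$ maps $(\phi,\psi):(0,1)^d\to\Gamma$. For each map,
$$\tilde f_\theta\circ\phi=C_2\eta\sum_j\lambda_j\psi_j+E_\theta\circ\phi$$
has first and second derivatives bounded by $C\eta$.

Assign each $\theta\in U$ to one map and a point $z_\theta$ with $\phi(z_\theta)=x_\theta$. Put $w_\theta=\nabla(\tilde f_\theta\circ\phi)(z_\theta)$. If $\theta$ and $\theta'$ share a map, then (2), nonnegativity of gaps and Taylor's theorem give
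$$g(\theta,b(\theta'))\le\langle w_\theta-w_{\theta'},z_\theta-z_{\theta'}\rangle+C\eta|z_\theta-z_{\theta'}|^2.$$
Apply Lemma 1(a) for each map and take the union of the shortlists. ∎

The next lemma drives the survey. Its use of consecutive differences along a sorted sequence is inspired by the inference dimension of Kane et al. (2017). Its final counting step is related to eluder dimension bounds (Russo and Van Roy, 2013).

**Lemma 3.** *If a nonempty family $H$ of patches of $Q$ has no contested pair, it has a flat subfamily of size at least $|H|/(4m)$.*

*Proof.* A single patch is flat, so assume $|H|>4m$.

*Ordering the arms.* Write $i\to j$ if fewer than $\beta|H|$ patches clearly prefer $j$ to $i$. For all $i,j\in S_Q$, including $i=j$, either $i\to j$ or $j\to i$. By Landau's (1953) theorem, every finite tournament has a *king*, a vertex that reaches every other in at most two steps. Order $S_Q$ by repeatedly removing a king of the remaining arms. Whenever $i$ precedes or equals $j$,
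$$\big|\{(v,b)\in H:\ v(j)>v(i)+4\epsilon\}\big|<2\beta|H|.\tag{5}$$
Sort the patches by the position of their best arm. Take $m$ disjoint consecutive blocks, each of size $\lfloor|H|/m\rfloor\ge|H|/(2m)$.

*Building a sequence.* Suppose the lemma fails. We construct arms $i_1,\dots,i_{2m}$, nondecreasing in our order, by taking two best arms from each block. For $v\in V$ define
$$W_0(v)=0,\qquad W_k(v)=\sum_{j=1}^{2k-1}|v(i_j)-v(i_{j+1})|.$$

At stage $k$, discard from block $k$ every patch with $v(i_{j+1})>v(i_j)+4\epsilon$ for some $1\le j<2k-2$. By (5), at most $4m\beta|H|=|H|/(4m)$ are discarded. At least $|H|/(4m)$ remain, so they are not flat. By (3), two of them, $(v,b)$ and $(v',b')$, satisfy
$$v(b)-v(b')>\eta-2\epsilon=16m\epsilon.$$
Append $b$ and $b'$ in sorted order. For this $v$, the increment $\Delta=W_k(v)-W_{k-1}(v)$ exceeds $16m\epsilon$. If $k\ge2$, we also have
$$\Delta\ \ge\ v(b)-v(i_{2k-2})\ \ge\ v(i_1)-v(i_{2k-2})-2\epsilon\ \ge\ W_{k-1}(v)-16m\epsilon.$$
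The first inequality is the triangle inequality. The second follows from (3), since $b$ is the best arm of the patch. The third holds because each of the $2k-3$ earlier differences $y=v(i_j)-v(i_{j+1})$ is at least $-4\epsilon$, so that $y\ge|y|-8\epsilon$. Thus, for every $k$,
$$W_{k-1}(v)\le2\Delta.\tag{6}$$

*Comparing volumes.* Define norms on $V$ by $\|\cdot\|_k=W_k(\cdot)+r^\alpha\|\cdot\|_\infty$, with unit balls $B_0\supseteq\dots\supseteq B_m$. The vector chosen at stage $k$ satisfies $r^\alpha\|v\|_\infty\le r^\alpha(1+\epsilon)\le2\epsilon\le\Delta$. With (6), this gives $\|v\|_{k-1}\le3\Delta$, and hence $\|v\|_k\ge\frac43\|v\|_{k-1}$.

It follows that $0.9\,v/\|v\|_{k-1}+0.1B_k$ is contained in $B_{k-1}$ and disjoint from $B_k$. Therefore
$$\operatorname{vol}B_{k-1}\ge(1+10^{-D})\operatorname{vol}B_k.$$
On the other hand, $\|\cdot\|_m\le(1+4mr^{-\alpha})\|\cdot\|_0$ and $1/r\le n$. We obtain
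$$(1+10^{-D})^m\le(1+4mn^\alpha)^D,$$
which is false for all $n\ge2$ when $C_1$ is large enough. ∎

Combining the three lemmas yields our main theorem.

**Theorem 4.** *Under (P) or (F), STC satisfies*
$$\mathbb E R(T)\le C\,\frac{n^\kappa\log^4n}{(2p-1)^2}.$$

*Proof.* If $n<N$, then $T\le2n/\gamma^2$. Step 0 loses at most $C/n$ per duel, and so adds at most $C/\gamma^2$ to the regret. It leaves at most $Cn^{d/s}$ arms. Whether or not arms are discarded, the logarithm of the number of patches in a cube is therefore at most $C\log n$.

*The survey.* Each match deletes at least a fraction $\beta$ of $H$, whichever arm wins. By Lemma 3, each recorded set removes at least a fraction $1/(4m)$. So each cube requires at most $C\log^3n$ matches and yields at most $C\log^2n$ recorded sets. The whole survey has at most $Cn^\kappa\log^3n$ matches.

Call a match *correct* if the better arm wins. By (3), a correct match never deletes a patch containing $\theta^*$. If all survey matches are correct, $\theta^*$ lies in a recorded set.

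*The lists.* In that event, Lemma 2 shows that $L_j$ contains an arm with gap at most $\eta_j$, where
$$|L_j|\le Cr^{-d}2^{jd}\log^2n,\qquad \eta_j=Cr^\alpha4^{-j}\log n.$$
If there is no survey, Lemma 1(b) gives $|L_j|\le C2^{jd}$ and $\eta_j=C2^{-js}$, and we have $\kappa=\max\{0,1-s/d\}$. In both cases $rn^{1/d}\le2^J\le2rn^{1/d}$. Summing over $j$, and using (4) in the first case, we get
$$
|L_0|+\sum_{j=1}^J|L_j|\eta_{j-1}\le Cn^\kappa\log^3n,\qquad \eta_J\le Cn^{\kappa-1}\log n.\tag{7}
$$
Also $\sum_j|L_j|\le Cn\log^2n$, regardless of the outcomes of the matches.

*The initial period.* Consider the run up to the end of the first pass of Step 3, or the entire run if $n<N$. Each match in this period has at most $C\gamma^{-2}\log n$ duels.

If all these matches are correct, the incumbent never gets worse. Its gap is at most $\eta_{j-1}$ while $L_j$ is processed, for $j\ge1$. Its gap is at most $\eta_J$ during Step 3, which contributes at most $C\gamma^{-2}n\log n$ duels to the period. All gaps are at most $2$. By (7) and the bound on the survey, the regret in this period is at most $C\gamma^{-2}n^\kappa\log^4n$.

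The period always has at most $Cn\log^3n$ matches and $C\gamma^{-2}n\log^4n$ duels. Some match is incorrect with probability at most $Cn^{-3}\log^3n$, so errors add at most $C\gamma^{-2}$ to the expected regret.

*Later passes.* Suppose $n=N$. A pass with only correct matches ends with the best arm as incumbent. Thus pass $k\ge2$ has zero regret unless pass $k-1$ or pass $k$ contains an error, which has probability at most $2n^{1-4(k-1)}$. These passes contribute at most
$$\sum_{k\ge2}2n^{1-4(k-1)}\cdot C\gamma^{-2}nk\log n\le C\gamma^{-2}.\qquad∎$$

## 5 A Matching Lower Bound

We now show that the trade-off in (4) is unavoidable. In one instance, a group of *anchor* arms is far better than the rest, and duels without an anchor are expensive. In the others, a hidden arm is slightly better than the anchors, and duels with an anchor find it slowly.

**Theorem 5.** *There is $n_0=n_0(d,\alpha)$ with the following property. Whenever $n\ge n_0$, there are $N$ arms and a utility satisfying both (P) and (F) such that every randomized algorithm has*
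$$\mathbb E R(T)\ge c\,\frac{n^\kappa}{(2p-1)^2}$$
*for some $\theta^*$, with the better arm winning each duel with probability exactly $p$.*

*Proof.* The argument uses only $n\le N$ and $n\le\gamma^2T$, so we may decrease $n$.

*Construction.* Let $\omega(z)=\exp(-|z|^2/(1-|z|^2))$ for $|z|<1$, and $\omega(z)=0$ otherwise. This function is smooth, with $\omega(0)=1$ and $\omega(z)\le\max\{0,1-|z|^2\}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $0$ when $x_1\le1/4$ and $1$ when $x_1\ge1/2$.

Let $\delta=1/(4\lceil n^{1/d}\rceil)$. Choose a set $G$ of $n-1$ points from $\delta\mathbb Z^d\cap[0,1/4)^d$. The arms are $G$ together with $N-n+1$ anchors, which are distinct rational points of $[0,1]^d$ with first coordinate in $[1/2,3/4]$. For a radius $r\in[\delta,1/4]$ to be chosen, put $\tau=r^\alpha-r^{\alpha-2}\delta^2/2$ and
$$u(\theta,A)=c_0\Big[r^\alpha\omega\Big(\frac{\theta-A}{r}\Big)+\chi(A)\big(\tau+\chi(\theta)\big)\Big]+\langle\xi,A\rangle.$$
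For a small constant $c_0$ and small $\xi$, both (P) and (F) hold, uniformly in $r$.

Let $\Delta=c_0r^{\alpha-2}\delta^2/4$. We choose $\xi$ so that $|\langle\xi,A\rangle|\le\Delta/2$ on the unit cube. By avoiding countably many hyperplanes, we also ensure that distinct rational $A$ never tie under a rational $\theta$.

Under $\theta_0=(1,\dots,1)$, the $\omega$ term vanishes on all arms, and every anchor exceeds every arm of $G$ by at least $c_0/2$. Under $\theta=x\in G$, arm $x$ exceeds every anchor by at least $\Delta$, and every anchor exceeds all other arms of $G$. Write $\mathbb P_0$ and $\mathbb P_x$ for the corresponding laws.

*Counting informative duels.* Put $c_1=1/600$ and $T_0=\lfloor c_1n/\gamma^2\rfloor\le T$. For large $n_0$ we have $T_0\ge c_1n/(2\gamma^2)\ge\gamma^{-2}$. Let $Y$ count the duels up to $T_0$ with both arms in $G$. If $\mathbb E_0Y>c_1(24r)^{-d}\gamma^{-2}$, the regret under $\theta_0$ is at least $cr^{-d}\gamma^{-2}$. Suppose otherwise.

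Call a duel *sensitive for $x$* if it contains $x$, or if both arms are in $G$ and one is within distance $r$ of $x$. Every other duel has the same outcome distribution under $\theta_0$ and $x$. Let $Z_x$ count the sensitive duels up to $T_0$. At most $(3r/\delta)^d\le(24r)^dn$ points of $G$ lie within distance $r$ of a given one. Hence
$$\sum_{x\in G}Z_x\le T_0+2(24r)^dn\,Y.$$
Some $x\in G$ therefore has $\mathbb E_0Z_x\le6c_1\gamma^{-2}=0.01\gamma^{-2}$.

*Change of measure.* For this $x$, the histories up to $T_0$ under $\mathbb P_0$ and $\mathbb P_x$ are within total variation distance $0.15$. Indeed, if $\gamma\le1/2$, their relative entropy is at most
$$\mathbb E_0Z_x\cdot\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2\,\mathbb E_0Z_x\le0.04,$$
and Pinsker's inequality applies. If $\gamma>1/2$, we couple the histories until the first sensitive duel, and use $\mathbb P_0(Z_x\ge1)\le0.04$.

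Markov's inequality gives $\mathbb P_0(Z_x>T_0/2)\le0.02$. So with $\mathbb P_x$-probability at least $1/2$, arm $x$ is absent from at least $T_0/2$ duels. The expected regret under $x$ is thus at least $\Delta T_0/4$.

In either case, some instance has expected regret at least
$$c\gamma^{-2}\min\{r^{-d},\ r^{\alpha-2}n^{1-2/d}\}.$$
In the third case of (1), take $r=n^{-\kappa/d}/4$. In the second, take $r=\delta$. In the first, decrease $n$ to $n_0$ and take $r=\delta$. ∎

Suppose $u$ is $\alpha$-smooth in both arguments, and they have different dimensions. Then the rate is determined by the smaller dimension. Theorem 4 applies to either argument, and the construction above can ignore surplus coordinates.

The utility in Theorem 5 depends on $n$. The appendix shows that one fixed utility forces the same exponent for all large $n$.

## 6 Algorithms That Retain the Winner

An algorithm *retains the winner* if the winner of each duel takes part in the next. Winner Stays has this property.

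So does CTB, with any initial scores, when ties between cells are broken in a fixed order. To see this, rank each arm by the highest-scoring cell in which it is best. CTB pulls the top two arms in this ranking. When an arm wins, every cell in which it is best gains one point, and no cell gains more. No arm overtakes the winner, so it remains in the top two.

Such algorithms cannot improve their worst-case exponent by using more than two derivatives. We prove this with noiseless duels, which are admissible for every $p$.

**Theorem 6.** *For every $\alpha>0$, $d\ge3$ and $N\ge4$, there are $N$ arms and a utility satisfying (P) and (F) such that every algorithm that retains the winner has $\mathbb E R(\infty)\ge cN^{1-2/d}$ on some noiseless instance.*

*Proof.* Let $\delta=1/(4\lceil N^{1/d}\rceil)$. Choose a set $G$ of $\lfloor N/2\rfloor$ points from $\delta\mathbb Z^d\cap[0,1/4)^d$. Choose a set $G'$ of $\lceil N/2\rceil$ points from the translate of this grid by $(1/2,0,\dots,0)$. With $\omega$ and $\chi$ as before and a sufficiently small tie-breaker $\xi$, define
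$$u(\theta,A)=c_0\Big[\omega\big(4(\theta-A)\big)+(1-8\delta^2)\big(\chi(\theta)-\chi(A)\big)^2\Big]+\langle\xi,A\rangle.$$
If $\theta^*\in G$, then arm $\theta^*$ is best by a margin of at least $c\delta^2$. Next come the arms of $G'$, in an order independent of $\theta^*$, and then the rest of $G$. The same holds with the groups exchanged.

One of the groups appears in the first duel with probability at least $1/2$. Exchanging their names if necessary, let it be $G'$. Draw $\theta^*$ uniformly from $G$, and condition on internal randomness for which the first duel contains an arm of $G'$.

Until $\theta^*$ is pulled, every duel contains an arm of $G'$ and is won by an arm of $G'$. The algorithm therefore follows a fixed sequence of duels, each containing at most one arm of $G$. With probability at least $1/2$, the first $\lfloor|G|/2\rfloor$ of them miss $\theta^*$. The expected regret is at least $cN\delta^2\ge cN^{1-2/d}$. ∎

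For fixed $p$, $d\ge3$ and $\alpha>2$, STC thus improves on these algorithms by a power of $N$. As $\alpha$ grows, its exponent tends to zero, while theirs stays at least $1-2/d$.

## 7 Conclusion

We have quantified how a low-dimensional, smooth utility reduces weak regret. The minimax regret is $n^\kappa/(2p-1)^2$ within a factor $O(\log^4n)$. For twice differentiable utilities it is at most polylogarithmic in dimensions one and two. From dimension three onward, it is polynomial at every finite order of smoothness.

Our constants grow quickly with $d$ and $\alpha$, and we have not addressed the computational cost of STC. Unlike CTB, STC also needs a lower bound on the winning probabilities. The exact power of the logarithm remains open.

## Appendix A

### Proof of Lemma 1

(a) Put $y_\theta=z_\theta+h^{2-s}w_\theta/(2K)\in[-1,2]^d$. Partition this cube into at most $Ch^{-d}$ sets of diameter at most $h$. From each set containing some $y_{\theta'}$, select one such $\theta'$ and add $b(\theta')$ to the shortlist.

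Given $\theta\in U$, let $\theta'$ be the selected representative of its set, and put $t=|z_\theta-z_{\theta'}|/h$. Then
$$\langle w_\theta-w_{\theta'},z_\theta-z_{\theta'}\rangle=2Kh^{s-2}\Big(\langle y_\theta-y_{\theta'},z_\theta-z_{\theta'}\rangle-|z_\theta-z_{\theta'}|^2\Big)\le2Kh^s(t-t^2).$$
Since $t^s\le1+t^2$, we obtain $g(\theta,b(\theta'))\le Kh^s(1+2t-t^2)\le2Kh^s$.

(b) Take $z_\theta=x_\theta$. Let $w_\theta=\nabla f_\theta(x_\theta)$ if $\alpha>1$, and $w_\theta=0$ otherwise. Smoothness gives
$$f_\theta(x_\theta)-f_\theta(x_{\theta'})\le\langle w_\theta,x_\theta-x_{\theta'}\rangle+C|x_\theta-x_{\theta'}|^s.$$
Add the same inequality with $\theta$ and $\theta'$ exchanged. By (2) and nonnegativity of gaps, part (a) applies with $K=C$. ∎

### A single utility for all $n$

Let $u_j$ be the utility of Theorem 5 for $n=2^j\ge n_0$. Its formula is defined on all of $\mathbb R^{2d}$ and does not otherwise depend on $N$, $T$ or $p$. Multiply it by a fixed smooth cutoff that equals $1$ on $[0,1]^{2d}$ and is supported in $(-1,2)^{2d}$.

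Choose disjoint cubes $Q_j\subset[0,1]^d$ of side $cj^{-2}$. Transport the $j$th function to $Q_j\times Q_j$ by mapping $[-1,2]^d$ onto $Q_j$ in each argument. Its Hölder norm is then at most $Cj^{2\alpha}$. Multiply it by $c'j^{-2\alpha-2}$ and sum over $j$. For small $c'$, the sum satisfies (P) and (F).

Given $n$, take $j=\lfloor\log_2n\rfloor$ and place the arms and preference vectors of Theorem 5 in $Q_j$. Only the $j$th term is nonzero there. This one utility therefore forces regret at least $c\gamma^{-2}n^\kappa/\log^{2\alpha+2}n$ for all large $n$.
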